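# Equality of the Minimum Pseudodistance and the Minimum Euclidean Distance for Linear Codes with High-Order PSK Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the edges of a given Tanner graph can be labelled by units of $\mathbb Z_q$ so that the minimum pseudodistance equals the minimum Euclidean distance, for $q$-ary phase-shift keying (PSK) over the additive white Gaussian noise (AWGN) channel. Fix $\varepsilon>0$ and a bound on the check degrees. For every graph with $n$ variables, fewer than $n$ checks and no isolated vertices, we construct such labels whenever $q$ exceeds a fixed power of $n$. Some graphs require polynomial growth of $q$. For the resulting codes, linear-programming decoding has at most $1+\varepsilon$ times the maximum-likelihood error probability at every signal-to-noise ratio. If $q$ is also odd, or is exponentially large in $n$, the common distance is within a factor $2\pi\sqrt n\,q^{\varepsilon}$ of the best minimum Euclidean distance of any labelling.

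## I. Introduction

### A. Background

At high signal-to-noise ratio, the error probability of maximum-likelihood (ML) decoding is governed by the minimum Euclidean distance $d_E$. For linear-programming (LP) decoding, the corresponding quantity is the minimum pseudodistance $d_{\min}\le d_E$ [1]–[3]. The two decoders have the same high-SNR exponent exactly when $d_{\min}=d_E$.

For binary codes, equality holds for certain structured graphs, such as those of finite planes [4], [5]. It often fails, however. Regular low-density parity-check (LDPC) codes of column weight at least three have sublinear minimum pseudoweight [6], and most binary linear codes have no parity-check matrix giving equality [7].

The PSK pseudodistance was computed by Kelley, Sridhara and Rosenthal [8]. Skachek and Flanagan [1] obtained eigenvalue and linear-programming lower bounds on $d_{\min}^2$ which do not depend on the edge labels. On a fixed graph these bounds are $O(q^{-4})$, whereas $d_E^2\ge16q^{-2}$. They therefore cannot establish equality for large $q$. Optimal labels for a prescribed graph have recently been studied in the Hamming metric [9], [10], but that work does not address pseudodistance.

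In this work, we prescribe the graph and ask whether the labels alone can close the gap between $d_{\min}$ and $d_E$. Theorem V.1 shows that they can, for every graph of positive design rate and bounded check degree, once $q$ is polynomially large. On a fixed graph, as $q\to\infty$, equality is even compatible with the optimal exponent of $d_E$. The constants are large, and we make no claim for practical constellation sizes.

The construction plants one short codeword. It then forces every pseudocodeword to split into multiples of this codeword and a remainder of much larger pseudodistance. Several ingredients have precedents. Labels built from distinct primes appear in low-density lattice codes [11], and our divisibility argument is an arithmetic analogue of zigzag decoding (see [12]). We also use superincreasing sequences, as in [13].

### B. Basic Definitions

Let $\mathcal G$ be a Tanner graph without isolated vertices. It has a set $\mathcal I$ of $n$ variables and a set $\mathcal J$ of $m<n$ checks. Check $j$ has neighbourhood $\mathcal I_j$, where $|\mathcal I_j|\le d$. For $U\subseteq\mathcal I$, let $\mathcal N(U)$ be the set of checks adjacent to $U$, and put
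$$R=1-\min_{\emptyset\ne U\subseteq\mathcal I}\frac{|\mathcal N(U)|}{|U|}>0 .$$
For a $(c,d)$-regular graph, counting edges shows that $R$ is the design rate $1-c/d$.

A *labelling* is an $m\times n$ parity-check matrix $\mathcal H$ over $\mathbb Z_q$ with units on the edges of $\mathcal G$ and zeros elsewhere. As in [1], the symbol $x$ is transmitted as $\zeta^x$, where $\zeta=\exp(2\pi\imath/q)$. We identify symbols with integers in $(-q/2,q/2]$. Then $|1-\zeta^x|$ increases with $|x|$, and
$$4|x|/q\le|1-\zeta^x|\le2\pi|x|/q. \tag{1}$$

For a word $\mathbf x\in\mathbb Z_q^n$, define
$$\Delta(\mathbf x)=(1-\zeta^{x_i})_{i\in\mathcal I},\qquad S(\mathbf x)=\|\Delta(\mathbf x)\|^2 .$$
Thus $d_E$ is the least value of $\|\Delta(\mathbf x)\|$ over nonzero codewords. For a list of words, $S$ and $\Delta$ denote the sums of these quantities over the list.

A *pseudocodeword* $\mathbf p$ is a codeword of an $M$-cover of the labelled graph. It has $M$ *entries* above each variable, so numbering them turns $\mathbf p$ into a list of $M$ words. The pseudodistance formula of [1], [8] can be written as
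$$d_{\rm eff}(\mathbf p)=S(\mathbf p)/\|\Delta(\mathbf p)\| ,$$
which does not depend on the numbering. Its minimum over nonzero pseudocodewords is $d_{\min}$.

Let $f_i$ be the empirical distribution of the entries above $i$. Let $\mathcal P$ be the polytope of all families of distributions $(f_i)_{i\in\mathcal I}$ such that, for each check $j$, some distribution on its solutions has marginals $(f_i)_{i\in\mathcal I_j}$. The families arising from pseudocodewords are exactly the rational points of $\mathcal P$ [3]. These points are dense in $\mathcal P$ and include its vertices. Since $S/M$ and $\Delta/M$ are linear in $(f_i)$, the inequality $d_{\rm eff}\ge d_{\min}$ extends to all points of $\mathcal P$ other than the zero codeword.

By symmetry, we may assume that the zero codeword is sent [3]. Let $\boldsymbol\nu\in\mathbb C^n$ be the noise, with variance $\sigma^2$ per real dimension. The LP decoder returns a vertex of $\mathcal P$ minimizing the *cost*
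$$\bigl(S+2\operatorname{Re}\langle\Delta,\boldsymbol\nu\rangle\bigr)/M. \tag{2}$$
The ML decoder minimizes the same cost over codewords. We denote their codeword error probabilities by $P_{\rm LP}(\sigma)\ge P_{\rm ML}(\sigma)$.

## II. Upper Bounds on the Minimum Pseudodistance

We first give two bounds which hold for every labelling.

**Lemma II.1.** We have $d_{\min}\le d_E\le2\pi\sqrt n\,q^{-R}$.

*Proof:* Let $U$ attain the minimum in the definition of $R$. More than $q^{|\mathcal N(U)|}$ words are supported in $U$ and have entries in $\{0,\dots,\lfloor q^{1-R}\rfloor\}$. Two of them have the same syndrome. Their difference is a nonzero codeword with entries of absolute value at most $q^{1-R}$. Now apply (1). ∎

The binary fundamental cone of $\mathcal G$ consists of the real vectors whose restriction to each $\mathcal I_j$ is a nonnegative combination of binary vectors of even weight. Let $w_{\min}$ be the minimum of $(\sum x_i)^2/\sum x_i^2$ over its nonzero vectors.

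**Lemma II.2.** We have $d_{\min}^2\le4w_{\min}$.

*Proof:* Take a minimizing vector $\mathbf x$ with $\sum x_i=1$. Its restriction to $\mathcal I_j$ has the form $\sum_{i<i'}\lambda_{ii'}(\mathbf e_i+\mathbf e_{i'})$ with $\lambda_{ii'}\ge0$. With probability $\lambda_{ii'}$, choose a uniformly random solution of check $j$ supported in $\{i,i'\}$. With the remaining probability, choose zero.

Since the labels are units, the marginal at $i$ is the mixture of the uniform distribution, with weight $x_i$, and the point mass at zero. It does not depend on $j$. We obtain a point of $\mathcal P$ with normalized values $S=2\sum x_i$ and $\Delta=\mathbf x$. ∎

**Example II.1.** Every $(3,6)$-regular graph has $w_{\min}=O(n^{\log_{10}4})$ [6]. There are arbitrarily large such graphs whose nonempty stopping sets all have size at least $\gamma n$, for a constant $\gamma>0$ [14]. The support of a codeword is a stopping set, so $d_E^2\ge16\gamma n/q^2$ on these graphs. By Lemma II.2, the equality $d_{\min}=d_E$ then requires $q\ge n^{0.19}$ for large $n$.

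## III. Construction of the Edge Labels

Fix $0<\varepsilon<1$, and put
$$b=\lceil2/\varepsilon\rceil,\qquad K=3bd,\qquad \ell=q^{1/((b+1)K)} .$$
Let $a$ be an integer with $0\le a\le(1-R)b$.

**Lemma III.1.** There are matchings $\mathcal M_1,\dots,\mathcal M_b$ in $\mathcal G$ such that each variable is covered by exactly $a$ of them.

*Proof:* Replace each variable by $a$ copies and each check by $b$ copies. Since $b|\mathcal N(U)|\ge a|U|$ for all $U$, Hall's theorem gives a matching covering all copies of variables. Merging the copies yields a bipartite multigraph with variable degrees $a$ and check degrees at most $b$. König's edge-colouring theorem splits it into $b$ matchings. ∎

Let $U_k$ be the set of variables covered by $\mathcal M_k$. For $i\in U_k$, let $j_k(i)$ be the check matched to $i$.

**Definition III.1.** Let $\mathbf z\in\mathbb Z^n$ have support $W$. Suppose that its nonzero entries are powers of two, and that at least one equals $1$. We call $\mathbf z$ an *anchor* if the following hold.

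- **(Z1)** The subgraph induced by $W\cup\mathcal N(W)$ is connected.
- **(Z2)** For each $j\in\mathcal N(W)$, the least value of $z_i$ on $\mathcal I_j\cap W$ occurs at least twice. If $q$ is even, it occurs an even number of times.
- **(Z3)** For each $k$, there is a map $\pi_k:W\cap U_k\to W$, without fixed points or cycles, such that $\pi_k(i)\in\mathcal I_{j_k(i)}$.

We write $Z=\max_i z_i$.

**Lemma III.2.** There is always an anchor with $Z\le2^n$. There is an anchor with $Z=1$ if $q$ is odd, or if $\mathcal G$ is connected and regular with even check degree, or if $a=0$.

*Proof:* Let $W$ be inclusion-minimal subject to $|\mathcal N(W)|<|W|$. Minimality gives (Z1).

To prove (Z3), draw an arc from each $i\in W\cap U_k$ to every other element of $W\cap\mathcal I_{j_k(i)}$. Let $W'$ consist of the elements of $W$ from which $W\setminus U_k$ cannot be reached. The $|W'|$ checks matched to $W'$ have no neighbours in $W\setminus W'$. Hence
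$$|\mathcal N(W\setminus W')|\le|\mathcal N(W)|-|W'|<|W\setminus W'| ,$$
and minimality forces $W'=\emptyset$. Let $\pi_k(i)$ be the next vertex on a shortest path from $i$ to $W\setminus U_k$.

No check meets $W$ in a single variable, since that variable could be removed from $W$. For odd $q$, the indicator vector of $W$ is therefore an anchor.

For even $q$, we partition $W$ into layers $W_0,W_1,\dots$. Suppose that $V=W_0\cup\dots\cup W_{s-1}$ is a proper subset of $W$. Then $|\mathcal N(V)|\ge|V|$, so $|\mathcal N(W)\setminus\mathcal N(V)|<|W\setminus V|$. Linear algebra over $\mathbb F_2$ gives a nonempty $W_s\subseteq W\setminus V$ which meets every check outside $\mathcal N(V)$ an even number of times. Set $z_i=2^s$ on $W_s$. Every check meets its lowest layer an even number of times, which gives (Z2).

If $\mathcal G$ is connected and regular with even check degree, take instead $\mathbf z=(1,\dots,1)$. Only (Z3) needs proof. The $|W'|$ checks matched to $W'$ now have all their neighbours in $W'$. The check degree exceeds the variable degree, so counting edges gives $W'=\emptyset$.

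If $a=0$, then (Z3) is vacuous. Take for $\mathbf z$ a nonzero word of minimal support in the binary code of $\mathcal G$. ∎

Fix an anchor. Put $\Omega=9^{\omega(q)}$, where $\omega(q)$ is the number of distinct prime factors of $q$. From now on, assume that
$$q\ge(nZ)^{C_0}, \tag{3}$$
where $C_0$ is sufficiently large in terms of $d$ and $\varepsilon$ only. Since $n\ge2$ and $\Omega=q^{o(1)}$, we may then assume that $\ell$ exceeds any given function of $d$ and $\varepsilon$, and that
$$5bd\,2^{bK}n^{K+1}Z\,\Omega\le\sqrt\ell. \tag{4}$$

At most $(b+1)K$ prime factors of $q$ are as large as $\ell$. We can therefore choose distinct odd primes $\ell_1,\dots,\ell_b\in[\ell,2\ell]$ not dividing $q$. Let $L$ be their product.

**Lemma III.3.** Let $g$ be an integer, which is even if $q$ is even. Any $\Omega+1$ consecutive terms of an integer progression with difference $L$ include a term $x$ such that both $x$ and $x+g$ are coprime to $q$.

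*Proof:* Each prime $p\mid q$ excludes $r_p\le\min\{2,p-1\}$ residue classes. By inclusion–exclusion, the number of surviving terms is at least
$$(\Omega+1)\prod_{p\mid q}\Bigl(1-\frac{r_p}p\Bigr)-\prod_{p\mid q}(1+r_p)\ge(\Omega+1)3^{-\omega(q)}-3^{\omega(q)}>0 .\qquad∎$$

**Lemma III.4.** There is an integer matrix $A$, supported on the edges of $\mathcal G$, with the following properties.

- **(A1)** $A\mathbf z^T=\mathbf 0$. The entries on edges are coprime to $q$ and have absolute value at most $\ell^{(b+2)d}$.
- **(A2)** If $i\in U_k$ and $j=j_k(i)$, then $\ell_k\nmid A_{j,i}$. Every other entry of row $j$ is divisible by $\ell_k$, except for the entry in column $\pi_k(i)$ when $i\in W$.
- **(A3)** If $\mathbf y\in\mathbb Z^{\mathcal I_j}$ satisfies $\max_i|y_i|\le\ell$ and $\sum_iA_{j,i}y_i=0$, then $\mathbf y$ is a rational multiple of the restriction of $\mathbf z$ to $\mathcal I_j$.

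*Proof:* Fix $j$. If $\mathcal M_k$ does not cover $j$, put $\mathbf v^{(k)}=\mathbf 0$. If $j=j_k(i)$, put
$$\mathbf v^{(k)}=\begin{cases}\mathbf e_i,& i\notin W,\\ z_{\pi_k(i)}\mathbf e_i-z_i\mathbf e_{\pi_k(i)},& i\in W.\end{cases}$$
Each of these vectors is orthogonal to $\mathbf z$. By the Chinese remainder theorem, choose $\mathbf v\in\mathbb Z^{\mathcal I_j}$ with $\mathbf v\equiv\mathbf v^{(k)}\pmod{\ell_k}$ for all $k$. Since the primes are odd, (A2) holds if row $j$ is congruent to $\mathbf v$ modulo $L$.

Suppose first that $j\in\mathcal N(W)$. By (Z2), we can write $\mathcal I_j=\{i_0,\dots,i_s\}$, with $1\le s<d$, so that $z_{i_0}=z_{i_s}$ is the least nonzero value of $\mathbf z$ on $\mathcal I_j$. The ratios $\kappa_h=z_{i_h}/z_{i_0}$ are integers in $[0,Z]$.

Using Lemma III.3, choose $x_1,\dots,x_s$ successively and as small as possible, subject to
$$x_h\equiv v_{i_h}\pmod L,\qquad\gcd(x_h,q)=1,\qquad x_h>2Z\ell\sum_{1\le h'<h}x_{h'}. \tag{5}$$
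At the last step, also require $x_s+g$ to be coprime to $q$, where $g=\sum_{1\le h<s}\kappa_hx_h$. The lemma applies because, for even $q$, (Z2) shows that $g$ has an even number of odd terms. Set
$$A_{j,i_h}=x_h\quad(1\le h\le s),\qquad A_{j,i_0}=-(x_s+g).$$

This row is orthogonal to $\mathbf z$. The vector $\mathbf v$ is orthogonal to $\mathbf z$ modulo $L$, and $z_{i_0}$ is invertible modulo $L$. Hence also $A_{j,i_0}\equiv v_{i_0}\pmod L$, which proves (A2).

For (A3), write
$$\sum_iA_{j,i}y_i=\sum_{h=1}^sx_h\,(y_{i_h}-\kappa_hy_{i_0}).$$
Each bracket is an integer of absolute value at most $2Z\ell$. By (5), the last nonzero term would dominate the sum of all earlier terms. Thus the sum vanishes only if every bracket does.

By Lemma III.3, $x_h$ exceeds its threshold in (5) by at most $(\Omega+1)L$. Each step therefore multiplies $1+x_1+\dots+x_h$ by at most $5\Omega LZ\ell$. All entries are bounded by $(5\Omega LZ\ell)^d$, which is at most $\ell^{(b+2)d}$ by (4).

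If $j\notin\mathcal N(W)$, choose all entries of the row by (5). The same size bound holds, and the only solution in (A3) is $\mathbf y=\mathbf 0$. ∎

We now define the labelling and the planted word $\mathbf c$ by
$$D_i=\prod_{k:\,i\in U_k}\ell_k^K,\qquad\mathcal H_{j,i}=A_{j,i}\,\frac{L^K}{D_i},\qquad c_i=D_iz_i. \tag{6}$$
By (A1), the labels are units modulo $q$, and $\mathbf c$ is a codeword. In the calculations below, $\mathcal H_{j,i}$ denotes the integer in (6).

Put $B=\ell^{aK+1}$. We have $\ell^{aK}\le D_i\le2^{bK}\ell^{aK}$ and $L^K/D_i\le2^{bK}\ell^{(b-a)K}$. Using (4) and $K\ge(b+2)d+2$, we obtain
$$dB\max_{j,i}|\mathcal H_{j,i}|\le\ell^{\,bK+(b+2)d+2}\le q. \tag{7}$$
Also $0\le c_i<B\le q/2$. By (1) and (4), the distance $\delta=\|\Delta(\mathbf c)\|$ satisfies
$$\frac{4\ell^{aK}}q\le\delta\le\frac{2\pi\sqrt n\,Z\,2^{bK}\ell^{aK}}q\le\frac1\ell. \tag{8}$$

## IV. Decomposition of Pseudocodewords

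Throughout this section, $\mathbf p$ is a pseudocodeword of the labelling (6) in an arbitrary $M$-cover. Call an entry *large* if its absolute value is at least $B$, and let $\Lambda$ be the number of large entries. By (7), a check with no large neighbour holds as an equation over $\mathbb Z$.

Call an entry above $i$ *irregular* if it is large or is not divisible by $D_i$.

**Lemma IV.1.** There are at most $b\,n^{2K}\Lambda$ irregular entries.

*Proof:* Fix $k$. Let $N_t$ be the number of entries above $U_k$ which are not divisible by $\ell_k^t$, so that $N_0=0$.

Fix $t<K$. Call a check of the cover *spoilt* if it is adjacent to a large entry or to an entry counted by $N_t$. There are at most $m(\Lambda+N_t)$ spoilt checks.

Take an entry above $i\in U_k$ counted by $N_{t+1}$. Suppose that the adjacent copy of $j=j_k(i)$ is not spoilt. Its equation holds over $\mathbb Z$, and by (A2) the term belonging to $i$ is not divisible by $\ell_k^{t+1}$. The following terms are divisible by $\ell_k^{t+1}$:

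- those belonging to $i'\notin U_k$, since $\ell_k^K\mid\mathcal H_{j,i'}$;
- those belonging to $i'\in U_k$ other than $i$ and $\pi_k(i)$, since $\ell_k$ divides the label and $\ell_k^t$ divides the entry.

It follows that $\pi_k(i)$ is defined and lies in $U_k$, and that the entry above $\pi_k(i)$ at this check is also counted by $N_{t+1}$.

Repeat the argument from that entry. Since $\pi_k$ has no cycles, we eventually reach a spoilt check. The projection of this walk to $\mathcal G$ is determined by $i$ and its final check. By unique lifting of walks, the initial entry is determined by $i$ and the spoilt check. Therefore
$$N_{t+1}\le nm(\Lambda+N_t).$$
As $nm+1\le n^2$, induction gives $\Lambda+N_K\le n^{2K}\Lambda$. Every irregular entry is large or is counted by $N_K$ for some $k$. Summing over $k$ completes the proof. ∎

By (Z1), $\mathcal G$ has a maximal spanning forest containing a spanning tree of the subgraph induced by $W\cup\mathcal N(W)$. The preimage of this forest in the cover splits into $M$ disjoint copies, which we call *sheets*. Each sheet carries a word of length $n$.

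A sheet is *clean* if none of its checks is adjacent, in the full cover, to an irregular entry. Otherwise it is *dirty*. Let $S'$ and $\Delta'$ be the sums of $S$ and $\Delta$ over the words on dirty sheets.

**Theorem IV.2.** The word on each clean sheet is, as an integer vector, $t\mathbf c$ for some $t\in\mathbb Z$. Moreover,
$$S'\ge\sqrt\ell\,\delta\,\|\Delta'\|, \tag{9}$$
and $S'>0$ if there is a dirty sheet.

*Proof:* Consider a copy of check $j$ in a clean sheet. Its neighbouring entries have the form $D_iy_i$, with integers $|y_i|<\ell$. Its equation holds over $\mathbb Z$, and reads $L^K\sum_iA_{j,i}y_i=0$. By (A3), $\mathbf y$ is proportional to the restriction of $\mathbf z$.

Every variable of a sheet is adjacent to a check of the same sheet. The word on a clean sheet therefore vanishes outside $W$. On $W$, the ratio $y_i/z_i$ is constant along the chosen spanning tree. It is an integer because some $z_i$ equals $1$. This proves the first assertion.

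The same adjacency shows that all large entries lie in dirty sheets. By (1),
$$S'\ge16B^2\Lambda/q^2 .$$
By Lemma IV.1, the number $X$ of dirty sheets is at most $b\,n^{2K+1}\Lambda$. In particular, $X>0$ implies $S'>0$. The Cauchy–Schwarz inequality, used as in [8], gives
$$\|\Delta'\|^2\le XS'\le b\,n^{2K+1}\Bigl(\frac q{4B}\Bigr)^2S'^2 .$$
Combining this with (8), we obtain
$$\delta\|\Delta'\|\le\frac{\pi\sqrt b\,n^{K+1}Z\,2^{bK}}{2\ell}\,S' .$$
Now (9) follows from (4). ∎

## V. Equality of the Two Distances

We can now prove the main result.

**Theorem V.1.** For every $d\ge2$ and $0<\varepsilon<1$, there are constants $C,\tau>0$ with the following property. Let $\mathcal G$ have $n$ variables, fewer than $n$ checks, no isolated vertices, and check degrees at most $d$. For every integer $q\ge n^C$, there is a labelling of $\mathcal G$ by units of $\mathbb Z_q$ such that:

1. $d_{\min}=d_E$.
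2. The LP decoder returns an ML codeword whenever $\|\boldsymbol\nu\|<q^\tau d_E/2$.
3. $P_{\rm LP}(\sigma)\le(1+\varepsilon)P_{\rm ML}(\sigma)$ for every $\sigma>0$.
4. $d_{\min}\ge q^{-R-\varepsilon}$, provided that $q$ is odd, or $q\ge2^{Cn}$, or $\mathcal G$ is connected and regular with even check degree.

*Proof:* Put $C=2C_0$ and $\tau=1/(2(b+1)K)$, so that $q^\tau=\sqrt\ell$. If one of the conditions in part 4 holds, take $a=\lfloor(1-R)b\rfloor$. Otherwise take $a=0$. In each case, Lemma III.2 supplies an anchor satisfying (3). We use the labelling (6).

*Part 1.* Let $\mathbf p$ be a nonzero pseudocodeword. For the word $t\mathbf c$ on a clean sheet $r$, put $\delta_r=\|\Delta(t\mathbf c)\|$. If $t\ne0$, then $|c_i|\le|tc_i|\le q/2$ for all $i$, so $\delta_r\ge\delta$. The triangle inequality and (9) give
$$\delta\|\Delta(\mathbf p)\|\le\sum_{r\text{ clean}}\delta\,\delta_r+\delta\|\Delta'\|\le\sum_{r\text{ clean}}\delta_r^2+S'=S(\mathbf p).$$
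Hence $\delta\le d_{\min}\le d_E\le\delta$.

*Part 2.* Represent an optimal vertex of $\mathcal P$ by a pseudocodeword. If it has dirty sheets, then by Theorem IV.2
$$S'+2\operatorname{Re}\langle\Delta',\boldsymbol\nu\rangle\ge S'\Bigl(1-\frac{2\|\boldsymbol\nu\|}{\sqrt\ell\,\delta}\Bigr)>0 .$$
Replacing the words on these sheets by zero gives an average of codewords with smaller cost, which is impossible. The vertex is therefore an average of codewords. Being a vertex, it is a single codeword, and it minimizes (2).

*Part 3.* Put $\eta=\varepsilon/4$, and suppose first that $\sigma\le\delta/\eta$. By part 2 and the identity $\mathbb E\exp(\|\boldsymbol\nu\|^2/(4\sigma^2))=2^n$,
$$P_{\rm LP}-P_{\rm ML}\le\Pr\bigl(\|\boldsymbol\nu\|\ge\sqrt\ell\,\delta/2\bigr)\le2^n\exp\Bigl(-\frac{\ell\delta^2}{16\sigma^2}\Bigr).$$
Also $P_{\rm ML}\ge Q(\delta/(2\sigma))$, where $Q$ is the standard Gaussian tail function. Integrating the density over $[x,x+1]$ shows that $Q(x)\ge e^{-x^2}/7$ for $x\ge0$. Thus
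$$\frac{P_{\rm LP}-P_{\rm ML}}{P_{\rm ML}}\le7\cdot2^n\exp\Bigl(-\frac{(\ell-4)\eta^2}{16}\Bigr).$$
This is at most $\varepsilon$, since $n\le\sqrt\ell$ and $\ell$ is sufficiently large.

Now suppose that $\sigma>\delta/\eta$. Write $\Delta(\pm\mathbf c)=\mathbf u\pm\imath\mathbf w$ with real vectors $\mathbf u,\mathbf w$. The entries of $\mathbf u$ are nonnegative and sum to $\delta^2/2$. Since $\delta\le1$, we have $\|\mathbf u\|\le\delta^2/2$ and $\|\mathbf w\|\ge\delta/2$.

Correct ML decoding requires both $\mathbf c$ and $-\mathbf c$ to have nonnegative cost, that is,
$$|\langle\mathbf w,\operatorname{Im}\boldsymbol\nu\rangle|\le\delta^2/2+\langle\mathbf u,\operatorname{Re}\boldsymbol\nu\rangle .$$
The two inner products are independent Gaussian variables. Conditioning on the second and bounding the density of the first gives
$$1-P_{\rm ML}\le\frac{\delta^2/2+\sigma\|\mathbf u\|}{\sigma\|\mathbf w\|}\le\frac\delta\sigma+\delta\le\eta+\frac1\ell\le\frac\varepsilon2 .$$
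Therefore $P_{\rm LP}\le1\le(1+\varepsilon)P_{\rm ML}$.

*Part 4.* By (8), $\delta\ge q^{a/(b+1)-1}$. For $a=\lfloor(1-R)b\rfloor$, we have
$$\frac a{b+1}>1-R-\frac2{b+1}>1-R-\varepsilon .\qquad∎$$

Letting $\varepsilon$ tend to zero slowly, and using Lemma II.1, we obtain the following.

**Corollary V.2.** Fix $\mathcal G$ as in Theorem V.1. As $q\to\infty$ through all integers, there are labellings with
$$d_{\min}=d_E=q^{-R+o(1)},\qquad\sup_{\sigma>0}\frac{P_{\rm LP}(\sigma)}{P_{\rm ML}(\sigma)}\to1 .$$
No sequence of labellings has a better exponent for either distance.

**Example V.1.** On a fixed $(3,6)$-regular graph, Corollary V.2 gives $d_{\min}^2=d_E^2=q^{-1+o(1)}$. The label-independent bounds of [1] are $O(q^{-4})$. If the graph is connected, all four parts of Theorem V.1 apply to every $q\ge n^C$, including powers of two.

**Example V.2.** If only equality is required, the labels can be much simpler. Let $\mathcal G$ be connected and $(c,d)$-regular. Choose an integer $\Theta\ge\pi\sqrt{cn}$ and a prime $q>\Theta^{d-1}$. Label the edges at each check by
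$$1,\ \Theta,\ \dots,\ \Theta^{d-2},\ -(1+\Theta+\dots+\Theta^{d-2}).$$
Every solution of a check with entries of absolute value below $\Theta/2$ is constant.

Repeat the proof of Theorem IV.2 with $B=\Theta/2$ and $\mathbf c=(1,\dots,1)$, counting only large entries as irregular. Then $X\le c\Lambda$, and so
$$S'\ge\frac{2\Theta}{q\sqrt c}\,\|\Delta'\|\ge\frac{2\pi\sqrt n}q\,\|\Delta'\| .$$
The proof of part 1 now gives $d_{\min}=d_E=2\sqrt n\sin(\pi/q)$. Thus a prime alphabet of size $O(n^{5/2})$ suffices for equality on every connected $(3,6)$-regular graph. This may be compared with the lower bound $n^{0.19}$ of Example II.1.

We do not know whether part 4 of Theorem V.1 holds on all graphs for even $q$ of polynomial size. It also remains open whether the factor $q^{o(1)}$ in Corollary V.2 can be replaced by a constant.

## References

[1] V. Skachek and M. F. Flanagan, "Lower bounds on the minimum pseudodistance for linear codes with $q$-ary PSK modulation over AWGN," arXiv:0803.3777, 2008.

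[2] G. D. Forney, Jr., R. Koetter, F. R. Kschischang and A. Reznik, "On the effective weights of pseudocodewords for codes defined on graphs with cycles," in *Codes, Systems, and Graphical Models*, Springer, 2001.

[3] M. F. Flanagan, V. Skachek, E. Byrne and M. Greferath, "Linear-programming decoding of nonbinary linear codes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] R. Smarandache and P. O. Vontobel, "Pseudo-codeword analysis of Tanner graphs from projective and Euclidean planes," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] S.-T. Xia and F.-W. Fu, "Minimum pseudo-weight and minimum pseudo-codewords of LDPC codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078, 2005.

[7] J. Zumbrägel, V. Skachek and M. F. Flanagan, "On the pseudocodeword redundancy of binary linear codes," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

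[8] C. A. Kelley, D. Sridhara and J. Rosenthal, "Pseudocodeword weights for non-binary LDPC codes," in *Proc. IEEE ISIT*, 2006.

[9] I. Bocharova, B. Kudryashov, H. D. L. Hollmann and V. Skachek, "Non-binary LDPC codes for data storage," arXiv:2605.08500, 2026.

[10] B. Han, H. Yildiz and B. Hassibi, "On codes with support-constrained parity checks," arXiv:2605.08644, 2026.

[11] N. Sommer, M. Feder and O. Shalvi, "Low-density lattice codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] T. Nozaki, "Zigzag decodable fountain codes," arXiv:1605.09125, 2016.

[13] R. C. Merkle and M. E. Hellman, "Hiding information and signatures in trapdoor knapsacks," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[14] A. Orlitsky, K. Viswanathan and J. Zhang, "Stopping set distribution of LDPC code ensembles," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
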